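# One Stream for All Resolutions: The Price of Universality in the Age-Distortion Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study status updates of an i.i.d. source with bounded density and bounded support over a noiseless slotted channel that carries one bit per slot. Li and Zhang showed that a transmitter designed for one mean-squared error (MSE) $4^{-b}$ attains an age of information (AoI) of $\frac32b+O(1)$. We determine how much of this linear law survives when one bit stream must serve receivers with different time-averaged MSE targets. Our lower bounds hold for all causal transmitters. A nondecreasing age curve $A(b)$ can be met for all large $b$ if and only if $\sum_b1/A(b)<\infty$, so no single transmitter has a finite slope. For the resolutions $B\le b\le rB$, with $B\to\infty$ and $r$ large, the best common slope is
$$\frac{\log_2r}{4\ln2}+\frac12\ln\ln r+O(1).$$
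The first term is the cost of nested sampling times, and the second is the cost of preemption. The matching transmitter uses one shared random number and takes its waiting times from runs of zeros in the sample index.

## I. Introduction

A sensor that broadcasts its state often has listeners with different needs. A collision monitor wants a rough position immediately, while a mapping service can wait for a precise one. Without timeliness there is little conflict between them. Under MSE, one embedded description serves every accuracy at a bounded loss of rate [8], [9]. With timeliness, the channel must choose in each slot between refining an old sample and starting a new one.

Timeliness is commonly measured by the AoI [2]. Optimal waiting between updates was studied in [3], and age-optimal lossless codes in [4]. Age has been traded against fidelity through partial updates [5], processing time [6], and coded quantization over noisy channels [7]. The closest work is that of Li and Zhang [1]. They proved that zero-wait sampling, uniform quantization and real-valued Shannon codes are asymptotically optimal among symbol-by-symbol designs. The resulting AoI is linear in $\log_2D$ with slope $-\frac34$, where $D$ is the MSE. Each point of that line uses a different transmitter. To our knowledge, the curves that a single transmitter can realize have not been studied.

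In this paper, we ask whether the result of [1] can be made universal in $D$. It cannot, and we quantify the loss. Our contributions are the following.

- Over a wide range of resolutions, we find the best common slope up to an additive constant, by a converse and a matching construction.
- For finitely many high-resolution receivers, we prove a Kraft-type inequality. With one receiver, it shows that no causal transmitter improves the slope in [1]. With two, it shows that they cannot both attain that slope.
- For an unbounded range of resolutions, we characterize the achievable nondecreasing age curves.

Several ingredients have precedents. The bound "update rate at least $1/(2\,\mathrm{age})$" is standard in broadcast scheduling [10], [11]. Kraft-type constraints on layered streams appear in priority encoding [12] and harmonic broadcasting [13]. Packing power-of-two periods comes from pinwheel scheduling [14]. Randomly shifted power-of-two periods come from inventory theory [15], [16], and our nesting loss $1/(2\ln^22)$ is the square of Roundy's constant. That nested point sets cannot all be evenly spaced goes back to de Bruijn and Erdős [17]. The new parts of the argument are an entropy inequality for nested sampling times, its localization to short windows, and the sampler of Section III-C.

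Section II gives the model. Section III states the results and proves the main one. Section IV evaluates the explicit bounds, and Section V concludes. Supporting proofs are in the appendices.

## II. System Model

The source emits i.i.d. symbols $X_0,X_1,\dots$, one per slot. We assume the following throughout.

*Condition A:* The pdf of $X_t$ is at most $M$ and vanishes outside an interval of length $2^{c_0}$, where $c_0\ge0$ is an integer.

Hence $b+c_0$ binary digits of a symbol's position in this interval determine the symbol to within $2^{-b}$. We write $\log$ for $\log_2$. The letter $C$ denotes absolute constants that may change from line to line.

### A. Transmitter

In slot $[t,t+1)$ the transmitter sends one bit $Y_t$. This bit is any function of $X_0,\dots,X_t$ and of a random seed, which is independent of the source and known to the receivers. Variable-length codes, vector quantization, preemption and value-dependent sampling are therefore allowed. Every slot carries a bit, so there is no separate timing channel.

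### B. Receivers

At each integer time $t\ge1$, a receiver outputs a time stamp $U_t\in\{0,\dots,t-1\}$ and an estimate $\hat X_t$ of $X_{U_t}$. Both are functions of $Y_0,\dots,Y_{t-1}$ and the seed. With $U_0=0$, its age and distortion are
$$\mathrm{AoI}=\limsup_{T\to\infty}\frac1T E\int_0^T(t-U_{\lfloor t\rfloor})\,dt,\qquad D=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE(X_{U_t}-\hat X_t)^2 .$$
The receiver has *resolution* $b$ if $D\le4^{-b}$.

Distortion is averaged over time here and over samples in [1]. The two averages agree for the zero-wait policies of [1] with integer codeword lengths. These policies belong to our model and give $\mathrm{AoI}=\frac32b+O(1)$ for the sources of [1].

### C. Overall Optimization Problem

**Definition 1.** Let $\mathcal B$ be a set of positive integers. The ages $(A(b))_{b\in\mathcal B}$ are *achievable* if there is one transmitter for which every $b\in\mathcal B$ has a receiver of resolution $b$ with $\mathrm{AoI}\le A(b)$.

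For $r\ge1$, let $a_B(r)$ be the infimum of all $a$ such that the ages $A(b)=ab$, $B\le b\le rB$, are achievable. The best common slope is described by
$$a_-(r)=\liminf_{B\to\infty}a_B(r),\qquad a_+(r)=\limsup_{B\to\infty}a_B(r).$$
A slope $a$ in $b$ is a slope $-a/2$ in $\log D$.

### D. Preliminaries

At high resolution, every transmitter obeys the constraints of a scheduling problem.

**Definition 2.** A *schedule* on $[0,T]$ consists of finitely many samples $j$. Each has a time $t_j\in[0,T)$ and a nondecreasing right-continuous function $q_j:[t_j,T]\to[0,\infty)$, the level it has reached. We require
$$\sum_{j:\,u\le t_j\le v}q_j(v)\le v-u\qquad(0\le u\le v\le T).\tag{1}$$
For a level $\beta>0$, let $W_\beta(t)$ be the least $w\in[0,T-t]$ such that $q_j(t+w)\ge\beta$ for some sample with $t\le t_j\le t+w$. The latest such sample *serves* $t$. If there is no such $w$, set $W_\beta(t)=T-t$.

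Consider the pairs $t\le v$ for which no sample taken from time $t$ on has reached level $\beta$ by time $v$. Computing their area in both orders shows that $\int_0^TW_\beta$ is the integrated age at level $\beta$, with initial age zero.

**Lemma 1.** Let $\Lambda$ be a finite set of positive levels, and let $a_\beta>0$ for $\beta\in\Lambda$. Suppose that for arbitrarily large $B$, the ages $a_\beta B$ at the resolutions $\lfloor\beta B\rfloor$ are achievable. Then for all $T,\epsilon>0$ there is a random schedule on $[0,T]$ with
$$E\int_0^TW_\beta(t)\,dt\le(1+\epsilon)a_\beta T\qquad(\beta\in\Lambda).$$

*Proof:* See Appendix A.

We also use a bound on the binary entropy function:
$$h_2(\theta)\le2\sqrt{\theta(1-\theta)}.\tag{2}$$
It follows from Topsøe's inequality $h_2(\theta)\le(4\theta(1-\theta))^{1/\ln4}$ [18].

## III. Main Results

Define
$$\Phi(L)=\frac{L}{4\ln2}+\frac12\ln L .$$

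**Theorem 1.** There are absolute constants $C$ and $r_0$ such that, under Condition A and for all $r\ge r_0$,
$$\Phi(\log r)-C\le a_-(r)\le a_+(r)\le\Phi(\log r)+C .$$

**Theorem 2.** Let $0=\beta_0<\beta_1<\dots<\beta_K$. Suppose that for arbitrarily large $B$, the ages $a_kB$ at the resolutions $\lfloor\beta_kB\rfloor$, $1\le k\le K$, are achievable. Then $a_k>\beta_k$ for every $k$, and
$$\sum_{k=1}^K\frac{\beta_k-\beta_{k-1}}{a_k-\beta_k}\le2.\tag{3}$$

**Remark 1.** For $K=1$, (3) reads $a_1\ge\frac32\beta_1$. Thus the slope $-\frac34$ of [1] is optimal among all causal transmitters. If $a_1=\frac32\beta_1$, the first term already equals $2$, so no finer level can have a finite $a_2$.

**Corollary 1.** For every $r\ge1$,
$$\tfrac32+\tfrac12\ln r\le a_-(r)\le a_+(r)\le1+\tfrac r2 .$$

The two bounds agree to first order as $r\to1$.

**Theorem 3.** Let $A(b)$, $b\ge1$, be positive and nondecreasing. The ages $(A(b))_{b\ge b_0}$ are achievable for some $b_0$ if and only if $\sum_b1/A(b)<\infty$.

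**Remark 2.** No single transmitter has age $O(b\ln b)$ at all large resolutions. The age $b(\ln b)^{1+\epsilon}$ is possible for every $\epsilon>0$.

**Remark 3.** The leading term in Theorem 1 is $0.5203\ldots\ln r$, so (3) is not tight for wide ranges. The reason is that a sample known finely is also known coarsely. The sampling times of different levels are therefore nested, and they cannot all be evenly spaced.

Theorem 2 and Corollary 1 are proved in Appendix B, and Theorem 3 in Appendix C. We prove Theorem 1 in three steps. We first bound the time spent waiting for the next sample of a given level, keeping a nonnegative remainder. We then show that fine samples travel slowly unless this remainder is large. Finally, we construct a transmitter that matches both costs.

The first two steps establish the following statement.

**Proposition 1.** Let $L$ be a sufficiently large integer, $r=2^L$ and $T\ge L^4r$. If a random schedule on $[0,T]$ satisfies
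$$E\int_0^TW_\beta(t)\,dt\le a\beta T\qquad(1\le\beta\le r),\tag{4}$$
then $a\ge\Phi(L)-C$.

We may assume $a\le L$. Throughout its proof, $p=L/2$.

### A. The Cost of Nested Sampling Times

Give sample $j$ the *mark* $m_j$, defined as the largest $\beta\in[1,r]$ with
$$q_j(\min\{t_j+3L^2\beta,\,T\})\ge\beta .$$
The maximum is attained because $q_j$ is nondecreasing. If no such $\beta$ exists, the sample is unmarked.

Let $z(i)$ be the number of trailing binary zeros of $i$. At each time $L^2i<T$, $i\ge1$, add an auxiliary point with mark $\min\{r,2^{z(i)}\}$. We call marked samples and auxiliary points simply *points*, and order them by time with arbitrary tie-breaking. By (1),
$$\sum_im_i\le T+(L+1)T/L^2\le(1+2/L)T.\tag{5}$$

The points of mark at least $\beta$ cut $[0,T]$ into *$\beta$-gaps*, each of length at most $2L^2\beta$. Let $n_\beta(t)$ be the distance from $t$ to the first such point at or after $t$, or to $T$ if there is none. The definition of the marks gives
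$$W_\beta(t)<\min\{3L^2\beta,\,T-t\}\ \Longrightarrow\ t\text{ is served by a sample }j\text{ with }m_j\ge\beta,\ \ t_j-t\ge n_\beta(t).\tag{6}$$
In particular, $W_\beta\ge n_\beta$. Put
$$Q(\beta)=\int_0^Tn_\beta(t)\,dt=\frac12\sum_{\beta\text{-gaps}}g^2,$$
where $g$ denotes the length of a gap. By (4), $EQ(1)\le LT$.

Insert the points in order of decreasing mark. When point $i$ is inserted, it splits a gap into parts of lengths $x_i$ and $y_i$. With $0\log0=0$, define
$$H_i=(x_i+y_i)\log(x_i+y_i)-x_i\log x_i-y_i\log y_i .$$
By (2), $H_i\le2\sqrt{x_iy_i}$. The remainder terms are
$$\sigma_i=\frac{(H_i/2-pm_i)^2}{m_i}\ \ (m_i<r),\qquad\sigma_i=0\ \ (m_i=r),\qquad S=\frac1TE\sum_i\sigma_i .$$

Let $\nu$ be the measure $d\beta/\beta^2$ on $[1,r]$ plus an atom of mass $1/r$ at $r$. Then $\nu([m,r])=1/m$ and $\int\beta\,d\nu=L\ln2+1$.

**Lemma 2.** $E\int Q\,d\nu\ge(L^2/4+S-2L)T$.

*Proof:* Undoing the split at point $i$ raises $\frac12\sum g^2$ by $x_iy_i$. Also $x_iy_i/m_i\ge H_i^2/(4m_i)$. Hence
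$$\int Q\,d\nu=Q(1)+\sum_{m_i<r}\frac{x_iy_i}{m_i}\ge Q(1)+\sum_{m_i<r}\big(\sigma_i+pH_i-p^2m_i\big).$$
The terms $H_i$ telescope:
$$\sum_{m_i<r}H_i=LT+\sum_{r\text{-gaps}}g\log\frac g{pr}-\sum_{1\text{-gaps}}g\log\frac gp .$$
Let $N$ be the number of points of mark $r$. Since $x\log x\ge-1$, the first sum on the right is at least $-pr(N+1)$. Since $\log x\le x$, the second is at most $2Q(1)/p$. Using (5),
$$\int Q\,d\nu\ge\sum_i\sigma_i+pLT-p^2(1+2/L)T-p^2r-Q(1).$$
Now take expectations, and use $pL-p^2=L^2/4$, $p^2r\le LT/2$ and $EQ(1)\le LT$. ∎

In particular, $S$ is finite.

### B. The Cost of Preemption

We next localize Lemma 2. Let $\mu$ be the measure that puts mass $\sigma_i+pm_i$ at each point $i$ and spreads mass $g^2/p$ uniformly over each $1$-gap. Write $\|\mu\|$ for its total mass, and set $\lambda=\sqrt{S+L}$. By (5),
$$E\|\mu\|\le(S+p+1+4)T\le\lambda^2T.\tag{7}$$

For $J=[u,v]\subset[0,T]$, let $F_\ell(J)$ be the sum of $q_j(v)$ over the samples with $t_j\in J$ and $m_j\ge r2^{-\ell}$. The next lemma says that these samples get little more than a fraction $\ell/L$ of the window, unless $\mu(J)$ is large.

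**Lemma 3.** If $0\le\ell\le L/4$ and $|J|\ge r2^{-\ell}$, then
$$L\,F_\ell(J)\le(\ell+\sqrt L)\,|J|+7\sqrt{|J|\,\mu(J)} .$$

*Proof:* See Appendix D.

**Lemma 4.** $\displaystyle E\int\!\!\int_0^T(W_\beta-n_\beta)\,dt\,d\nu\ge\Big(L\ln2\cdot\ln\frac L\lambda-CL\Big)T$.

*Proof:* Let $k^*=\lfloor\log(L/(4\lambda))\rfloor$. If $k^*\le0$, the claim follows from $W_\beta\ge n_\beta$. Assume $k^*\ge1$.

Write $\ell=\ell(\beta)=\log(r/\beta)$. For $Y=\lambda2^k$ with $0\le k<k^*$, *band $Y$* is the set of levels with $Y\le\ell\le2Y$. On these bands $\lambda\le\ell\le L/4$. Define the continuous increasing function
$$d(\beta)=\frac{L\beta}{\ell+2\sqrt{\lambda\ell}},\qquad\text{so that}\qquad\beta\le d(\beta)\le L\beta .$$
Call sample $j$ *fast at $\beta$* if $t_j+d(\beta)\le T$ and $q_j(t_j+d(\beta))\ge\beta$. Such a sample has $m_j\ge\beta$. Let $N(\beta)$ be the number of samples fast at $\beta$, and let $G(\beta)$ be the measure of the set of times they serve at level $\beta$.

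Suppose that $t\le T-3L^2r$ and $W_\beta(t)<n_\beta(t)+d(\beta)$. By (6), $t$ is served by a sample with $t_j-t\ge n_\beta(t)$. This sample reaches $\beta$ before time $t_j+d(\beta)\le t+3L^2\beta\le T$, so it is fast. Therefore
$$\int_0^T(W_\beta-n_\beta)\,dt\ge d(\beta)\big(T-3L^2r-G(\beta)\big).\tag{8}$$

*Few samples are fast.* Fix a band $Y$. For each sample $j$ that is fast somewhere in the band, let $\beta_j$ be the largest such level and put $J_j=[t_j,t_j+d(\beta_j)]$. With $\ell=\ell(\beta_j)$ we have
$$LF_\ell(J_j)\ge L\beta_j=(\ell+2\sqrt{\lambda\ell})|J_j| .$$
Lemma 3 and $\sqrt L\le\sqrt{\lambda\ell}$ then give $\mu(J_j)\ge\lambda Y|J_j|/49$.

Let $\mathcal U$ be the union of the intervals $J_j$. A minimal subfamily with the same union covers each time at most twice, so
$$|\mathcal U|\le\frac{98\|\mu\|}{\lambda Y}.$$
Every component of $\mathcal U$ has length at least $r2^{-2Y}$. Apply Lemma 3 with $\ell=2Y$ to each component, and sum using the Cauchy–Schwarz inequality:
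$$L\sum_j\beta_j\le3Y|\mathcal U|+7\sqrt{|\mathcal U|\,\|\mu\|}\le\frac{364\|\mu\|}\lambda .$$
By (7),
$$\int_{\text{band }Y}EN(\beta)\,d\beta\le E\sum_j\beta_j\le\frac{364\lambda T}L.\tag{9}$$

*Fast samples serve little time.* If sample $j$ serves a set of measure $G_j$, then $W_\beta(t)\ge t_j-t$ on that set. The set therefore contributes at least $G_j^2/2$ to $\int W_\beta$, and so $G(\beta)^2\le2N(\beta)\int W_\beta$. By (4) and Cauchy–Schwarz,
$$EG(\beta)\le\sqrt{2L\beta T\,EN(\beta)}.$$
On the band, $d(\beta)\le L\beta/Y$ and $\int d\beta/\beta=Y\ln2$. Another application of Cauchy–Schwarz, with (9), gives
$$\int_{\text{band }Y}d(\beta)\,EG(\beta)\frac{d\beta}{\beta^2}\le\frac LY\sqrt{2LT\cdot\frac{364\lambda T}L\cdot Y\ln2}\le23LT\sqrt{\frac\lambda Y}.$$
The sum over all bands is at most $CLT$.

*The main term.* Over the union of the bands,
$$\int d(\beta)\frac{d\beta}{\beta^2}=L\ln2\int_\lambda^{\lambda2^{k^*}}\frac{d\ell}{\ell+2\sqrt{\lambda\ell}}\ge L\ln2\,(k^*\ln2-4).$$
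The same integral is at most $L^2$, so the term $3L^2r$ in (8) costs at most $3T$. Integrating (8) and using $k^*\ln2\ge\ln(L/\lambda)-\ln8$ completes the proof. ∎

*Proof of Proposition 1:* Integrate (4) against $\nu$, and add Lemmas 2 and 4:
$$a(L\ln2+1)\ge\frac{L^2}4+S+L\ln2\cdot\ln\frac L\lambda-CL .$$
We have $S=\lambda^2-L$ and $\ln(L/\lambda)\ge\frac12\ln L-\lambda^2/(2L)$. The total coefficient of $\lambda^2$ is then $1-\frac12\ln2>0$, so those terms can be dropped. Since $a\le L$, dividing by $L\ln2$ gives $a\ge\Phi(L)-C$. ∎

*Proof of the lower bound in Theorem 1:* Let $a>a_-(r)$ and $L=\lfloor\log r\rfloor$. Apply Lemma 1 with $\epsilon=1/L$ to a grid from $1$ to $2^L$ whose consecutive ratios are at most $1+1/L$. Since $W_\beta$ is nondecreasing in $\beta$, (4) holds on $[1,2^L]$ with $(1+1/L)^2a$ in place of $a$. Proposition 1 gives $a\ge\Phi(\log r)-C$. ∎

### C. A Transmitter That Attains the Bound

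We first describe a periodic system in which data is a fluid sent at unit rate. Let
$$n=\lceil\log r\rceil+2,\qquad w=\lceil\tfrac12\log n\rceil,\qquad R=2^w\in[\sqrt n,2\sqrt n).$$
For $0\le h\le n$, define
$$\varphi(i)=\frac1{i+2R}+\frac{6R}{(i+2R)^2},\qquad\varepsilon_h=4\ln2\cdot\varphi(n-h),\qquad s_h=2^h(1+\varepsilon_h).$$
Put $\Xi=\sum_{h=0}^n\varepsilon_h$ and $\rho=2R(1+\varepsilon_n)$. For large $n$, direct estimates give
$$\varepsilon_n\le\frac6R<1,\qquad0\le\varepsilon_{h+1}-\varepsilon_h\le\frac Cn,\qquad\rho\le2R+12,\qquad\frac\Xi{4\ln2}=\frac12\ln n+O(1).\tag{10}$$

One cycle consists of the samples $m=0,\dots,2^n-1$, and the cycle is repeated forever.

- **Quantizer.** Sample $m$ has *height* $z(m)$, with $z(0)=n$. It carries $s_{z(m)}$ units of data, most significant digits first.
- **Sampler.** Write $m$ with $n$ binary digits, in positions $0,\dots,n-1$ from the least significant. Let $k(m)$ be the largest $k\le n-w$ such that digits $k,\dots,k+w-1$ are all zero, and let $k(m)=0$ if there is none. The next sample is taken after a time
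$$\tau_m=\tfrac12\big(k(m)+\rho+\Xi+2\big).$$
- **Encoder.** The channel always works on the newest unfinished sample.

The index of a tall sample ends in many zeros. The rule for $\tau_m$ thus keeps the sampler slow enough while that sample is in transit, and lets it run faster at other times.

**Lemma 5.** Let $z(m)\ge j$ and $0<x\le s_j$. Then $x$ units of sample $m$ are delivered within time
$$d=\frac{2\tau_mx}{(k(m)-j)^++\rho},$$
and no later than the next sample of height at least $j$ is taken.

*Proof:* Write $k=k(m)$, $\tau=\tau_m$ and $i=\min\{j,k\}$. The last $j$ digits of $m$ vanish, so $i\ge j-w$. Hence
$$d\le2\tau\cdot2^j(1+\varepsilon_n)/\rho=2^{j-w}\tau\le2^i\tau .$$
The indices $m+l$, $0\le l<2^i$, agree with $m$ in all positions from $i$ upward. Since $i\le k$, they share the value $k$ and the waiting time $\tau$. For $l\ge1$, sample $m+l$ has height $z(l)<i$.

Only later samples can delay sample $m$. Those taken less than $d$ after it are $m+1,\dots,m+N$, where $N<d/\tau\le2^i$. With $s_{-1}=0$, their total size is
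$$\sum_{h<i}(s_h-s_{h-1})\Big\lfloor\frac N{2^h}\Big\rfloor\le N\sum_{h<i}\frac{s_h-s_{h-1}}{2^h}\le\frac d\tau\cdot\frac{i+\Xi+2}2 .$$
This leaves time at least $d(k-i+\rho)/(2\tau)=x$ for sample $m$. ∎

Taking $j=z(m)$ and $x=s_j$ shows that every sample finishes within its own cycle.

**Lemma 6.** Let $0\le j\le n$ and $0<x\le s_j$. A receiver that uses the first $x$ units of each sample of height at least $j$ has average age at most
$$2^j\Big(\frac{n+\Xi}4+C\Big)+x\big(n\varphi(n-j)+C\big).$$

*Proof:* See Appendix E.

*Proof of the upper bound in Theorem 1:* Use the seed to draw $\theta$ with $\log\theta$ uniform on $[-2,-1]$. Multiply all times and data sizes by $\theta$.

Fix $\beta\in[1,r]$, and let $h$ be the largest index with $s_h<2\beta$. It exists and is less than $n$, because $s_0<2$ and $s_n\ge4r$. The receiver for level $\beta$ uses
$$x=\frac\beta\theta,\qquad j=\Big\lceil\log\frac{\beta}{\theta(1+\varepsilon_h)}\Big\rceil .$$
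From $s_h<2\beta\le x\le4\beta\le2s_{h+1}$ and $x\le2^n$, we get $h<j\le\min\{h+3,n\}$. Thus $s_j\ge2^j(1+\varepsilon_h)\ge x$, and Lemma 6 applies.

The rounding error in $j$ is uniform on $[0,1)$, so
$$E[\theta2^j]=\frac\beta{(1+\varepsilon_h)\ln2}.$$
Put $a_0=n/(4\ln2)$. By (10), $n\varphi(n-j)=a_0\varepsilon_j\le a_0\varepsilon_h+C$. The expected age divided by $\beta$ is therefore at most
$$\frac{a_0}{1+\varepsilon_h}+a_0\varepsilon_h+\frac\Xi{4\ln2}+C\le a_0+a_0\varepsilon_h^2+\frac12\ln n+C\le\Phi(\log r)+C.\tag{11}$$

It remains to pass to slots. Fix $\gamma>1$ and stretch time by $\gamma B$. A sample at stretched time $t$ is the symbol $X_{\lceil t\rceil}$. A slot contained in a service interval of that sample carries its next binary digit, and all other slots carry $0$. The receivers know $\theta$, so they know the time stamps and the meaning of every slot.

Each sample has at most $2^n$ service intervals and loses at most two slots in each. Let $B\le b\le rB$. When the fluid sample reaches level $b/B$, at least $\gamma b-2^{n+1}$ digits have arrived. For large $B$ this is at least $b+c_0$, which gives resolution $b$. The age is at most $\gamma B$ times the fluid age at level $b/B$. Using (11) and letting $\gamma\to1$ proves the bound. ∎

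## IV. Numerical Results

The constant in Theorem 1 is not optimized, so Theorem 2 is more informative for narrow ranges. The table evaluates Corollary 1 and involves no simulation. The slope for a single resolution is $1.5$.

| $r$ | 1.1 | 1.5 | 2 | 4 |
|---|---|---|---|---|
| lower bound on $a_-(r)$ | 1.547 | 1.702 | 1.846 | 2.193 |
| upper bound on $a_+(r)$ | 1.55 | 1.75 | 2 | 3 |

Now take two receivers of resolutions $B$ and $2B$, with $B\to\infty$. Their separate optimal ages are asymptotically $1.5B$ and $3B$. If the coarse receiver is within $10\%$ of its optimum, (3) forces the fine receiver's age above $4.16B$. If it is within $1\%$, that age exceeds $19B$.

## V. Conclusion

The linear age-distortion law of [1] is an envelope that no single bit stream can follow. For i.i.d. sources with bounded density and support, we characterized the nondecreasing age curves that one transmitter can meet at all large resolutions. We also determined the best high-resolution slope over a wide range, up to an additive constant. The value of that constant and the exact region for two receivers remain open.

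## Appendix A: Proof of Lemma 1

Fix $\eta\in(0,\frac12)$ and a large $B$ for which the ages are achievable. Put $\beta_*=\min\Lambda$, $B'=(1-2\eta)B$ and $N=\lceil TB'\rceil$.

Call an output of the receiver for level $\beta$ *accurate* if its error is at most $2^{-(1-\eta)\beta B}/(2M)$. By Markov's inequality, the long-run average probability of an inaccurate output is at most $16M^2\,4^{-\eta\beta_*B}$.

Let $\pi_i(v)$ be the largest $\beta\in\Lambda$ whose receiver has output the stamp $i$ at some time in $\{1,\dots,v\}$. Set $\pi_i(v)=0$ if there is none. For integers $u<v$, let $\mathcal E_{u,v}$ be the event that all outputs up to time $v$ with stamps at least $u$ are accurate and
$$(1-\eta)B\sum_{u\le i<v}\pi_i(v)>v-u+\eta\beta_*B .$$

Condition on the seed and on $X_0,\dots,X_{u-1}$. This fixes $Y_0,\dots,Y_{u-1}$. Each of the $2^{v-u}$ possible continuations fixes all outputs up to time $v$. The symbols $X_u,\dots,X_{v-1}$ remain independent with densities at most $M$. For a fixed continuation, the outputs with stamps at least $u$ are therefore all accurate with probability at most $2^{-(1-\eta)B\sum\pi_i(v)}$. A union bound gives
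$$P(\mathcal E_{u,v})\le2^{-\eta\beta_*B}.$$

Choose $u_0$ uniformly from $\{0,\dots,H-1\}$. Call the block $[u_0,u_0+N]$ *good* if all outputs at times in $(u_0,u_0+N]$ are accurate and no $\mathcal E_{u,v}$ occurs with $u_0\le u<v\le u_0+N$. As $H\to\infty$, the upper limit of the probability that the block is not good is at most
$$\delta_B=N^2\,2^{-\eta\beta_*B}+16|\Lambda|NM^2\,4^{-\eta\beta_*B}.$$
This tends to zero as $B\to\infty$.

Each sum $\sum_i\pi_i(v)$ is either zero or at least $\beta_*$. In a good block, it follows that
$$B'\sum_{u\le i<v}\pi_i(v)\le v-u .$$
Take the integers $i\in[u_0,u_0+TB')$ as samples, with
$$t_i=(i-u_0)/B',\qquad q_i(t)=\pi_i(\lfloor u_0+B't\rfloor).$$
These satisfy (1). The age of this schedule at level $\beta$ is at most the corresponding receiver's age divided by $B'$. If the block is not good, use the empty schedule, for which $\int W_\beta=T^2/2$.

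Each time is covered by at most $N$ choices of $u_0$, up to endpoints. Hence
$$\limsup_{H\to\infty}E\int_0^TW_\beta\,dt\le\frac{Na_\beta B}{B'^2}+\frac{\delta_BT^2}2 .$$
The right side tends to $a_\beta T/(1-2\eta)$ as $B\to\infty$. Choose $\eta$ small, then $B$ large, then $H$ large. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Apply Lemma 1 with $\epsilon=1/T$ and $T>\beta_K$. Let $N_k$ count the samples with $q_j(T)\ge\beta_k$. By (1),
$$\sum_k(\beta_k-\beta_{k-1})N_k\le T.\tag{12}$$
Also by (1), a sample needs time at least $\beta_k$ to reach level $\beta_k$. These $N_k$ samples therefore cut $[0,T-\beta_k]$ into $N_k+1$ pieces. On each piece, $W_{\beta_k}(t)$ is at least $\beta_k$ plus the distance to the right end of the piece. By the Cauchy–Schwarz and Jensen inequalities,
$$(1+\epsilon)a_kT\ge\beta_k(T-\beta_k)+\frac{(T-\beta_k)^2}{2(EN_k+1)} .$$
Let $T\to\infty$ along a sequence on which every $EN_k/T$ converges to a limit $f_k\le1/\beta_k$. Then $f_k>0$ and $a_k-\beta_k\ge1/(2f_k)$. Substituting into (12) proves Theorem 2.

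For the corollary, let $a>a_-(r)$. Apply (3) with $a_k=a\beta_k$ to increasingly fine grids from $\beta_1=1$ to $\beta_K=r$. This gives $(1+\ln r)/(a-1)\le2$, which is the lower bound.

For the upper bound, send $\lfloor rB\rfloor+c_0$ digits of each sample with zero waiting. The receiver of resolution $b$ then has age at most $b+rB/2+\frac32c_0$. Divide by $b\ge B$ and let $B\to\infty$. ∎

## Appendix C: Proof of Theorem 3

*Necessity.* Call an output of the receiver of resolution $b$ *accurate* if its error is at most $2^{1-b}$. Among the times $1,\dots,T$, let $G_b$ count its accurate outputs, and let $N_b$ count their distinct stamps. Markov's inequality gives $\liminf EG_b/T\ge\frac34$.

A stamp used $g$ times contributes at least $g^2/2$ to $\sum_t(t-U_t)$. Hence $G_b^2\le2N_b\sum_t(t-U_t)$. By Cauchy–Schwarz,
$$\liminf_{T\to\infty}\frac{EN_b}T\ge\frac1{4A(b)}.\tag{13}$$

Let $\pi_i$ be the largest $b$ whose receiver gives an accurate output with stamp $i$ by time $T$, among any fixed finite set of resolutions. Set $\pi_i=0$ if there is none. Summing over that set gives $\sum_bN_b\le\sum_i\pi_i$.

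Fix the seed, and feed the receivers a fixed string of $T$ bits. Suppose receiver $b$ then outputs the stamp $i$ exactly $m_{i,b}$ times, so that $\sum_im_{i,b}=T$. For this string the variables $\pi_i$ are independent, and
$$E\,2^{\sum_i\pi_i/2}\le\prod_i\Big(1+\sum_b4Mm_{i,b}2^{-b/2}\Big)\le e^{10MT}.$$
Summing over all $2^T$ strings shows that, for the actual stream, $E\,2^{\sum_i\pi_i/2}\le2^Te^{10MT}$. Jensen's inequality gives $E\sum_i\pi_i\le(2+30M)T$. With (13), we obtain
$$\sum_{b\ge b_0}\frac1{A(b)}\le8+120M .$$

*Sufficiency.* For $k\ge k_0$, let $P_k$ be the largest power of two not exceeding $A(k-c_0)/2$. For $1\le k<k_0$, let $P_k=P_{k_0}$. Monotonicity and summability imply $b/A(b)\to0$. Thus $\sum_k1/P_k\le1$ when $k_0$ is large.

Since $P_k$ divides $P_{k+1}$, we can greedily choose pairwise disjoint residue classes, one modulo each $P_k$. In a slot $t$ of the $k$th class, send the $k$th digit of $X_{P_k\lfloor t/P_k\rfloor}$. If $i$ is a multiple of $P_k$, the first $k$ digits of $X_i$ arrive by time $i+P_k$. For $k=b+c_0\ge k_0$, this gives resolution $b$ with age at most $2P_k\le A(b)$. ∎

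## Appendix D: Proof of Lemma 3

Put $c=r2^{-\ell}/L^3$. For large $L$ we have $c\ge1$, and also $L^2c\le|J|/L$. Let $J'$ be the union of the $c$-gaps contained in $[u,v-3L^2c]$. Since every $c$-gap has length at most $2L^2c$,
$$|J'|\ge|J|-7L^2c\ge(1-7/L)|J| .$$
Let $\sum'$ denote summation over the points of mark less than $c$ in these gaps, and put $Z=\sum'm_i$.

*Upper bound on $Z$.* Each sample in $\sum'$ reaches its mark by time $v$, and none is counted in $F_\ell(J)$. The auxiliary points contribute at most $(L+1)|J|/L^2+2c\le2|J|/L$. By (1),
$$Z\le|J|-F_\ell(J)+2|J|/L\le2|J|.\tag{14}$$

*Lower bound on $Z$.* By Cauchy–Schwarz and the definition of $\sigma_i$,
$$\sum{}'(H_i-Lm_i)\le2\sqrt{Z\sum{}'\sigma_i}\le2\sqrt{2|J|\mu(J)}.$$
The terms $H_i$ telescope inside each $c$-gap, so
$$\sum{}'H_i=|J'|\log c-\sum_{c\text{-gaps in }J'}g\log\frac{pc}g-\sum_{1\text{-gaps in }J'}g\log\frac gp .$$
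Apply $\log x\le2\sqrt x$ to both sums.

If $J'$ consists of $N$ $c$-gaps, the first sum is at most $2\sqrt{|J|pcN}$. The right end of each such gap is a point in $J$ of mark at least $c$, so $pcN\le\mu(J)$. The second sum is at most $2\sqrt{|J|\sum g^2/p}$, and $\sum g^2/p\le\mu(J)$. Since $2\sqrt2+4<7$ and $\log c=L-\ell-3\log L$,
$$LZ\ge(L-\ell-3\log L-7)|J|-7\sqrt{|J|\mu(J)}.$$
Combining this with (14) gives
$$LF_\ell(J)\le(\ell+3\log L+9)|J|+7\sqrt{|J|\mu(J)}.$$
Finally, $3\log L+9\le\sqrt L$ for large $L$. ∎

## Appendix E: Proof of Lemma 6

*Waiting times.* Let $m$ be uniform on the cycle, and put $\tau=\tau_m$ and $\xi=n-k(m)$. Read the digits of $m$ from the most significant. Then $\xi$ has the law of $\min\{n,\xi_\infty\}$, where $\xi_\infty$ is the number of fair bits needed to see $w$ consecutive zeros. It is classical that $E\xi_\infty=2R-2$ [19].

Discarding a partial run can only lengthen the wait. Hence, for integers $t\ge0$,
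$$E(\xi_\infty-t)^+\le P(\xi_\infty>t)\,E\xi_\infty .$$
Summing over $t$ gives $E\xi_\infty^2\le2(E\xi_\infty)^2\le8R^2$. Consequently $E(\xi_\infty-n)^+\le E\xi_\infty^2/(4n)\le8$, and so $2R-10\le E\xi\le2R$. With (10),
$$\frac n2\le E\tau\le\frac{n+\Xi+24}2,\qquad\operatorname{Var}\tau\le8n,\qquad\tau_{\max}:=\max_m\tau_m\le\frac n2+C\sqrt n.\tag{15}$$

*Age formula.* Number the samples of height at least $j$ cyclically by $l$. Let $g_l$ be the time from the $l$th to the next, and let $d_l$ be the time needed to deliver $x$ units of the $l$th. By Lemma 5 the deliveries occur in order. The average age is therefore
$$\frac{\sum_l\big(g_l^2/2+g_ld_{l+1}\big)}{2^nE\tau}.$$
Each $g_l$ is a sum of $2^j$ waiting times. By Cauchy–Schwarz and (15), the terms $g_l^2/2$ contribute at most
$$2^{j-1}\frac{E\tau^2}{E\tau}\le2^j\Big(\frac{n+\Xi}4+C\Big).$$

*Delays.* Put $i=n-j$. The quantity $(k(m)-j)^+=(i-\xi)^+$ does not depend on the last $j$ digits of $m$. Its law is thus unchanged when $m$ is restricted to multiples of $2^j$. Using $g_l\le2^j\tau_{\max}$, Lemma 5 and $\rho\ge2R$, the terms $g_ld_{l+1}$ contribute at most
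$$x\,\frac{2\tau_{\max}^2}{E\tau}\,E\frac1{(i-\xi)^++2R}.$$
Since $i+2R\le\big((i-\xi)^++2R\big)\big(1+\xi/(2R)\big)$, we have
$$E\frac1{(i-\xi)^++2R}\le\frac1{i+2R}+\frac{E\xi+E\xi^2/(2R)}{(i+2R)^2}\le\varphi(i).$$
Finally, $2\tau_{\max}^2/E\tau\le n+C\sqrt n$ and $\varphi(i)\le2/\sqrt n$. The delay terms therefore contribute at most $x(n\varphi(i)+C)$. ∎
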